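# Cubic Order per Round Is Optimal for Nonsingular Parallel Riccati Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Midpoint policy iteration attains local order three for the linear quadratic regulator by solving two Lyapunov equations in succession. We determine the best order that $N$ successive rounds of linear solves can give. We consider fixed lists of matrix operations, without access to individual entries, that may solve any number of linear matrix equations in each round. The equations and the inverted matrices must be nonsingular at the solution. In this class, the best order valid for all problems is exactly $(3^N+1)/2$. It is attained by solving one value equation and one covariance equation side by side in each round. The matching lower bound uses an iterated residue and problems with $2(3^N+1)$ states and inputs. The best order falls to $2^N$ if the noise is multiplicative or if every solve is a policy evaluation. For single-input systems, two rounds already give every order.

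## 1. Introduction

Policy iteration for the linear quadratic regulator (LQR) is Newton's method for the Riccati equation (Kleinman, 1968; Hewer, 1971). Each step solves a Lyapunov equation and squares the error. Gravell, Shames and Summers (2020) replaced the Newton step by a midpoint step and obtained local cubic convergence, with a known model and also in the infinite-data limit without one. Their second Lyapunov equation depends on the solution of the first. The same is true of the Chebyshev and two-step methods studied for Riccati equations (Guo, 2013; Hernández-Verón and Romero, 2018).

The midpoint method is meant for settings where computation is cheap and successive stages are expensive. We therefore ask what order can be reached in $N$ rounds if matrix arithmetic is free and each round may contain any number of linear solves. This resembles the question of Kung and Traub (1974), but information bounds do not answer it, because the algorithm knows the entire equation.

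Two lines of earlier work are closest. First, the two-sided Rayleigh quotient iteration of Ostrowski (1959) and its subspace version by Absil and Van Dooren (2010) converge cubically by refining left and right eigenspaces together. Our algorithm borrows this idea. Their equations become singular at the solution and their analysis assumes nondefective eigenspaces, whereas ours has neither feature. Related uses of paired unknowns occur in block diagonalization (Ghosh, Hager and Sarmah, 1997) and doubling algorithms (Anderson, 1978).

Second, Newton iterates over semirings are sums over derivation trees of bounded Strahler number (Esparza, Kiefer and Luttenberger, 2010; Luttenberger and Schlund, 2011). The labelling in Section 5.2 adapts that notion. Counting trees does not give a lower bound once subtraction is allowed, since different trees can cancel. Indeed, the answer below exceeds the Newton order $2^N$. We know of no earlier upper limit on the order for this class of algorithms.

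All results concern the nonsingular schemes of Section 3. The contributions are:

1. We give an iteration with two simultaneous Lyapunov solves per round and order $(3^N+1)/2$ after $N$ rounds (Proposition 1).
2. We prove that no such scheme has a higher order on all problems (Proposition 4), even if its scalar constants are tuned to the data within a compact set (Corollary 5).
3. We show that the best order is $2^N$ under multiplicative noise (Proposition 6), and also when all solves are policy evaluations (Proposition 7).
4. We show that two rounds give arbitrarily high order on single-input problems (Proposition 8).

| Rounds | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Midpoint policy iteration | – | 3 | – | 9 | 27 |
| Policy iteration | 2 | 4 | 8 | 16 | 64 |
| Best nonsingular scheme | 2 | 5 | 14 | 41 | 365 |

## 2. Preliminaries

| Symbol | Meaning |
|---|---|
| $\lVert M\rVert$ | Spectral norm |
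| $M^\top$, $M^{\mathsf H}$ | Transpose, conjugate transpose |
| $\mathtt{DLYAP}(F,S)$ | Solution $Z$ of $Z=F^\top ZF+S$ |
| $\mathbb C(\theta)$ | Field of rational functions of the variables $\theta$ |

A *problem* is a triple $(A,B,Q)$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $(A,B)$ stabilizable and $Q\succ0$. The dynamics are $x_{t+1}=Ax_t+Bu_t+w_t$, and the stage cost is the quadratic form $Q$ in $(x_t,u_t)$. For symmetric $P$, define

$$
\mathcal H(P)=Q+\begin{bmatrix}A&B\end{bmatrix}^\top P\begin{bmatrix}A&B\end{bmatrix},\qquad
\mathcal K(P)=-\mathcal H_{uu}^{-1}\mathcal H_{ux},\qquad
\mathcal R(P)=-P+\mathcal H_{xx}-\mathcal H_{xu}\mathcal H_{uu}^{-1}\mathcal H_{ux}.
$$

The optimal value matrix $P^*$ is the stabilizing solution of $\mathcal R(P)=0$. The optimal gain is $K^*=\mathcal K(P^*)$.

In the *multiplicative-noise* variant, the dynamics have an extra term $\omega_tCx_t$, where $\omega_t$ is independent scalar white noise of unit variance. We then assume mean-square stabilizability, and $P^*$ is the mean-square stabilizing solution of $\mathcal R(P)+C^\top PC=0$. The matrix $C$ is absent unless stated otherwise.

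### 2.1 Identities

The *triple at $P$* is

$$
F=A+B\mathcal K(P),\qquad G=B\,\mathcal H_{uu}(P)^{-1}B^\top,\qquad R=\mathcal R(P).
$$

Completing the square gives the defect correction formula (cf. Mehrmann and Tan, 1988): for small symmetric $D$, the triple at $P+D$ is

$$
(I+GD)^{-1}F,\qquad (I+GD)^{-1}G,\qquad R-D+F^\top D(I+GD)^{-1}F. \tag{1}
$$

A triple determines, and is determined by, the linear relation

$$
x_+=Fx-G\lambda_+,\qquad \lambda=Rx+F^\top\lambda_+ . \tag{2}
$$

Using $\lambda-Dx$ as the new costate, at both times, turns (2) into the relation of the triple (1). Using $x+Y\lambda$ as the new state, with $Y$ symmetric, turns (2) into the relation of

$$
\tilde F=F(I+YR)^{-1},\qquad \tilde G=G-Y+FY(I+RY)^{-1}F^\top,\qquad \tilde R=R(I+YR)^{-1}. \tag{3}
$$

Both facts follow by substitution. In particular, applying (3) with $Y$ and then with $Z$ is the same as applying it with $Y+Z$.

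## 3. Generic parallel schemes

A *scheme* is a finite list of instructions, the same in all dimensions. It acts on block matrices whose block rows and columns have size $n$ or $m$. Its inputs are the problem data, zero and identity blocks, and a symmetric estimate $P$. There are two kinds of instruction.

- **Arithmetic:** form a real linear combination, product, transpose or inverse, or assemble or extract blocks.
- **Solve:** return the solution $Z$ of
$$\sum_l U_lZV_l=S, \tag{4}$$
where $U_l$, $V_l$ and $S$ have already been computed.

The scheme has *$N$ rounds* if its solves fall into $N$ ordered groups, and the data of each solve depend only on solves in earlier groups. It is *nonsingular* if, for every problem, all inverted matrices and all equations (4) are nonsingular at $P=P^*$.

The output $\Phi(P)$ estimates a target $\Phi^*$, which is $P^*$ or $K^*$. The scheme has *order $d$* if $\Phi(P)-\Phi^*=O(\|P-P^*\|^d)$ for every problem. It is *limited to order $d$* if there are a problem with $n=m=4d$, a symmetric $E$ and $\kappa>0$ such that

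$$
\|\Phi(P^*+\varepsilon E)-\Phi^*\|\ge\kappa\,\varepsilon^d\quad\text{for all small }\varepsilon>0. \tag{5}
$$

A midpoint step is a nonsingular scheme with two rounds and order three. Equation (4) covers Lyapunov and Sylvester equations and coupled systems of them. Intermediate results may be reused, so finitely many steps of a method with memory also form a scheme. Methods that start from a gain are covered by taking $K_0=\mathcal K(P)$.

Individual entries are not accessible, since otherwise Gaussian elimination would make every solve free. Eigendecompositions are also excluded. Order measures dependence on the initial error for a fixed list of instructions. It differs from the rate, as the list grows, of a method such as doubling.

## 4. Two-sided policy iteration

Newton's method drives $R$ to zero, and its error is quadratic with a coefficient proportional to $G$. The transformation (3) lets us drive that coefficient to zero at the same time.

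> **Algorithm 1: Two-sided policy iteration**
>
> **Input:** $A,B,Q$, an estimate $P_0$, a number of rounds $N$. Set $Y_0=0$.
>
> For $k=0,\dots,N-1$:
> 1. Form the triple at $P_k$. Apply (3) with $Y_k$ to get $(\tilde F_k,\tilde G_k,\tilde R_k)$.
> 2. Solve in parallel $X=\mathtt{DLYAP}(\tilde F_k,\tilde R_k)$ and $Z=\mathtt{DLYAP}(\tilde F_k^\top,\tilde G_k)$.
> 3. Set $D=X(I-Y_kX)^{-1}$ and $W=Y_k+Z$.
> 4. Set $P_{k+1}=P_k+D$ and $Y_{k+1}=(I+WD)^{-1}W$.
>
> **Output:** $P_N$ and $\mathcal K(P_N)$.

The two equations in step 2 can share one Schur decomposition.

**Proposition 1.** *Algorithm 1 is a nonsingular scheme with $N$ rounds. For every problem there are $\delta,\kappa>0$ such that, if $r_0=\|P_0-P^*\|\le\delta$, then for all $N\ge1$*

$$
\|P_N-P^*\|\le r_0\,(\kappa r_0)^{(3^N-1)/2}.
$$

*In particular, it has order $(3^N+1)/2$.*

**Proof.** Let $(F_*,G_*,0)$ be the triple at $P^*$, and let $Y^*=\mathtt{DLYAP}(F_*^\top,G_*)$. If $P_0=P^*$, then $R=X=D=0$ and $\tilde F_k=F_*$ throughout. Since $F_*$ is Schur stable, the scheme is nonsingular.

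Consider one step and drop the index $k$. Put $E=P^*-P$, $r=\|E\|$ and $g=\|\tilde G\|$. Assume that $\|Y\|\le\|Y^*\|+1$ and that $r$ is small. All constants below depend only on the problem. We have $\tilde R=O(r)$, $\tilde F=F_*+O(r)$ and $g=O(1)$. Hence $X=O(r)$ and $Z=O(g)$, and the step is well defined.

*The value error.* By (1), for every $x$ the relation (2) has a solution with $\lambda=Ex$ and $\lambda_+=Ex_+$. In the coordinates of (3), this says that $\tilde E=E(I+YE)^{-1}$ satisfies

$$
\tilde E=\tilde R+\tilde F^\top\tilde E(I+\tilde G\tilde E)^{-1}\tilde F .
$$

Subtracting the equation for $X$ gives $\tilde E-X=O(r^2g)$. Since $E=\tilde E(I-Y\tilde E)^{-1}$, we obtain $E-D=O(r^2g)$.

*The new coefficient.* Let $\hat G$ be the middle matrix of (3) with $W$ in place of $Y$. Applying (3) in two stages and using the equation for $Z$,

$$
\hat G=\tilde G-Z+\tilde FZ(I+\tilde RZ)^{-1}\tilde F^\top=O(rg^2).
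$$

Write $Y^+$ and $\tilde G^+$ for the matrices of the next step. Its costate is $\mu=\lambda-Dx$, and its state is

$$
x+Y^+\mu=(I+WD)^{-1}(x+W\lambda).
$$

For any $\lambda_+$, take the solution of (2) with $x+W\lambda=0$. It satisfies $x_++W\lambda_+=-\hat G\lambda_+$, so $\mu_+=(I+D(W+\hat G))\lambda_+$. In the new coordinates its current state is zero, so its next state is $-\tilde G^+\mu_+$. Therefore

$$
\tilde G^+=(I+WD)^{-1}\hat G\,\big(I+D(W+\hat G)\big)^{-1}=O(rg^2).
$$

*Boundedness.* By (3), $W-\tilde FW\tilde F^\top=\tilde G+Y-\tilde FY\tilde F^\top=G_*+O(r)$. Thus $Y^+=Y^*+O(r)$, and the assumed bound on $Y$ persists.

We have shown $r_{k+1}\le c\,r_k^2g_k$ and $g_{k+1}\le c\,r_kg_k^2$ for some constant $c$. With $s_k=c\,r_kg_k$, these give $s_{k+1}\le s_k^3$ and $r_{k+1}\le s_kr_k$. For small $\delta$ we have $s_0\le\kappa r_0<1$, so the estimates apply at every step. Hence $r_N\le r_0s_0^{1+3+\dots+3^{N-1}}$. ∎

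## 5. Optimality of the cubic rate

We show that a scheme of too high an order would solve a certain triangular Riccati equation exactly. We then compare the poles that a scheme can create with those of the true solution. Sections 5.1 and 5.2 carry the matrix $C$ for later use. For ordinary LQR, delete $C$, $C'$ and their entries.

### 5.1 Reduction to a triangular equation

First we remove transposes. Alongside each instruction, execute its transposed instruction in the same round. Then only the transposes of the inputs are needed. Write $A',B',C'$ for $A^\top,B^\top,C^\top$.

Take $m=n$, small matrices $A,B,C$ and a small symmetric $R$. Set

$$
P=I,\qquad Q=\begin{bmatrix}I+R-A'A-C'C&-A'B\\-B'A&I-B'B\end{bmatrix}. \tag{6}
$$

Then $\mathcal K(I)=0$ and $\mathcal H_{uu}(I)=I$. By (1), $P^*=I+X$, where $X=O(\|R\|)$ is the small solution of the first equation in

$$
X=R+C'XC+A'X(I+BB'X)^{-1}A,\qquad K^*=-B'X(I+BB'X)^{-1}A. \tag{7}
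$$

The scheme is now a list of instructions, without transposes, in the seven matrices $A,A',B,B',C,C',R$. It is nonsingular when all seven vanish. So both the scheme and (7) define holomorphic functions of seven *independent* complex square matrices near zero.

Let $\nu=2d$. Let $J_1$ and $J_2$ be the $\nu\times\nu$ matrices with ones at $(i,i+1)$ for odd $i$ and for even $i$, respectively, and zeros elsewhere. Fix a small $b>0$. The *triangular instance* is

$$
\begin{gathered}
A=\operatorname{diag}(a_i),\quad A'=\operatorname{diag}(a_i'),\quad C=\operatorname{diag}(c_i),\quad C'=\operatorname{diag}(c_i'),\\
R=J_1,\qquad B=J_2/b,\qquad B'=bI .
\end{gathered} \tag{8}
$$

Put $\theta_i=(a_i,a_i',c_i,c_i')$ and $\mathbb K=\mathbb C(\theta_1,\dots,\theta_\nu)$. By recursion on $j-i$, equation (7) has a unique strictly upper triangular solution $X$ over $\mathbb K$. The entry $X_{ij}$ depends only on $\theta_i,\dots,\theta_j$, and it vanishes unless $i$ is odd and $j$ is even.

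**Lemma 2.** *Suppose that a nonsingular scheme is not limited to order $d$. Then it is defined over $\mathbb K$ on the instance (8), and $X$ is obtained exactly from its output by arithmetic.*

**Proof.** The error $\Phi(P^*+E)-\Phi^*$ is analytic in $E$ and in the problem data. Since (5) always fails, its Taylor terms of degree at most $d$ in $E$ vanish for every problem with $n=m=2\nu$. On the family (6), the error is therefore $O(\|R\|^{d+1})$, uniformly for small data.

Represent complex $\nu\times\nu$ matrices by real $2\nu\times2\nu$ matrices in the usual way, so that transposition becomes conjugate transposition. Replace $R$ by $\varepsilon R$. The coefficients of $\varepsilon^0,\dots,\varepsilon^d$ in the error are holomorphic in the seven complex matrices. They vanish on the set

$$
A'=A^{\mathsf H},\qquad B'=B^{\mathsf H},\qquad C'=C^{\mathsf H},\qquad R=R^{\mathsf H}.
$$

In suitable complex linear coordinates this is the set of real points. Hence the coefficients vanish identically.

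Now take small diagonal $A,A',C,C'$, together with $R=\varepsilon J_1$, $B=bJ_2$ and $B'=bI$. All computed blocks are upper triangular, because an invertible linear map that preserves a finite-dimensional subspace maps it onto itself. Both the scheme and (7) commute with simultaneous similarities, and diagonal similarities rescale the superdiagonal positions independently. So entry $(i,j)$ of the error is homogeneous in $\varepsilon$, of degree equal to the number of odd integers in $[i,j-1]$. This degree is at most $d$, so the error is zero.

Another diagonal similarity gives (8). The resulting identities hold for all small $\theta_i$, hence in $\mathbb K$. A value output equals $I+X$. A gain output $K$ gives $X=-b^{-1}K(A+BK)^{-1}$ by (7). ∎

### 5.2 Poles created by a scheme

Run a nonsingular scheme on (8). For a computed block matrix $Z$, let $Z_{ij}$ be the matrix formed by the $(i,j)$ entries of its blocks. The diagonal part $Z_{ii}$ results from running the scheme on the scalar inputs $\theta_i$, $R=B=0$, $B'=b$. It is a rational function of $\theta_i$, the same function for every $i$.

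For a solve (4), write $(U_l)_{ii}=u_l(\theta_i)$ and $(V_l)_{jj}=v_l(\theta_j)$. Then

$$
\sum_l u_l(\theta_i)Z_{ij}v_l(\theta_j)=S_{ij}-\sum_l\sum_{\substack{i\le p\le q\le j\\(p,q)\ne(i,j)}}(U_l)_{ip}Z_{pq}(V_l)_{qj}. \tag{9}
$$

Let $\Delta(\theta_i,\theta_j)$ be the determinant of the linear map on the left. Since the scheme is nonsingular and $b$ is small, $\Delta$ is defined and nonzero at $(0,0)$. In particular,

$$
\Delta(\theta,\theta)\not\equiv0. \tag{10}
$$

Call $1,\dots,\nu$ *vertices*. An *arc* is an interval $[p,q]$ with vertices $p<q$, and it *joins* $p$ and $q$. Two arcs are *separate* if their interiors are disjoint. A set of arcs is *$k$-admissible* if any two of them are nested or separate, and they can be given labels in $\{1,\dots,k\}$ such that:

- (a) an arc contained in another has a label no larger than the other's;
- (b) no arc contains two separate arcs that both carry its own label.

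Let $\mathcal O$ be a subring of $\mathbb K$ containing every $\mathbb C(\theta_i)$. Call $[p,q]$ *resonant* if $\Delta(\theta_p,\theta_q)$ is not a unit of $\mathcal O$ for some solve.

**Lemma 3.** *If $Z$ is computed with $k$ rounds, then each entry of $Z_{ij}$ is a finite sum of terms*

$$
h\Big/\prod_{e\in\mathcal A}\pi_e .
$$

*Here $h\in\mathcal O$, $\mathcal A$ is a $k$-admissible set of resonant arcs in $[i,j]$, and $\pi_{[p,q]}$ is a product of determinants $\Delta(\theta_p,\theta_q)$.*

**Proof.** We follow the instructions round by round, labelling each arc by the round in which it enters the term. The inputs and all diagonal parts have entries in $\mathcal O$. Linear combinations and block operations preserve the stated form.

In a product $(UV)_{ij}=\sum_pU_{ip}V_{pj}$, an arc from the first factor is separate from every arc of the second. So the union of the two labelled sets is admissible. The same argument handles $Z=U^{-1}$, through $Z_{ij}=-U_{ii}^{-1}\sum_{p>i}U_{ip}Z_{pj}$ for $i<j$.

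For a solve in round $k$, use induction on $j-i$, with the added claim that the arcs of label $k$ in any term form a nested chain. The terms of $U_l,V_l,S$ have labels below $k$. So each term on the right of (9) is admissible, and its arcs of label $k$ all come from one factor $Z_{pq}$.

Solving (9) multiplies by an adjugate matrix with entries in $\mathcal O$ and divides by $\Delta(\theta_i,\theta_j)$. If this determinant is a unit, absorb it in $h$. If $[i,j]$ is already present, absorb it in $\pi_{[i,j]}$. Otherwise add $[i,j]$ with label $k$. This extends the chain and preserves (a) and (b). ∎

### 5.3 The lower bound

**Proposition 4.** *Every nonsingular scheme with $N$ rounds for the LQR problem is limited to order $(3^N+1)/2$.*

**Proof.** Suppose not, and let $d=(3^N+1)/2$, so that $\nu=3^N+1$. By Lemma 2, the entry $X_{1\nu}$ is computed with $N$ rounds. We construct a linear functional that vanishes on all terms of Lemma 3 but not on $X_{1\nu}$.

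*Step 1: the ring.* Introduce coordinates

$$
(z_i,y_i)=(a_i',a_i)\ \text{ for odd } i,\qquad (z_i,y_i)=(1/a_i,a_i')\ \text{ for even } i.
$$

Let $\mathcal L$ be the subspace $z_1=\dots=z_\nu$. Let $\mathcal O$ consist of the rational functions of $(z,y)$ that have a denominator not vanishing identically on $\mathcal L$. It contains every $\mathbb C(\theta_i)$.

If $p$ and $q$ have the same parity, setting $z_p=z_q$ and $y_p=y_q$ gives $\theta_p=\theta_q$. So $\Delta(\theta_p,\theta_q)$ is a unit by (10). Thus resonant arcs join vertices of opposite parity.

A polynomial in $z_p,y_p,z_q,y_q$ that vanishes on $\mathcal L$ is divisible by $z_p-z_q$. Hence each $\Delta(\theta_p,\theta_q)$ is a unit times a power of $z_p-z_q$. By Lemma 3, $X_{1\nu}$ is a sum of terms

$$
f=h\Big/\prod_{[p,q]\in\mathcal A}(z_p-z_q)^{m_{pq}},\qquad h\in\mathcal O, \tag{11}
$$

where $\mathcal A$ is $N$-admissible and each of its arcs joins vertices of opposite parity.

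*Step 2: the functional.* Say that $[1,\nu]$ has level $N$. Cut each interval $[i,j]$ of level $k\ge1$ at

$$
p=i+3^{k-1},\qquad q=j-3^{k-1}
$$

into three intervals of level $k-1$. List the vertices as follows: first $1$, then $\nu$, then the cut points by decreasing level, always with $p$ before $q$.

For each vertex $v\ne1$ in this order, take the residue in the variable $z_v$ at $z_v=z_1$. Each is the ordinary residue of a rational function of one variable, over the field of the remaining variables. Denote the composite map by $\operatorname{Res}$.

*Step 3: every term (11) has $\operatorname{Res}f=0$.* Suppose that $\operatorname{Res}f\ne0$. We first claim that every vertex $v\neq1$ is joined in $\mathcal A$ to an earlier vertex of the list.

A residue is computed by clearing the pole, differentiating, and substituting $z_1$ for the variable. Differentiation and this substitution preserve $\mathcal O$. So when $v$ is reached, the function is an element of $\mathcal O$ divided by powers of the differences in (11), with all earlier variables replaced by $z_1$ and vanishing differences deleted. If $v$ has no earlier neighbour, none of these differences is $\pm(z_v-z_1)$. Elements of $\mathcal O$ have no pole along $z_v=z_1$ either. The residue would then be zero, which proves the claim.

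Next we show by induction that an interval of level $k$ that belongs to $\mathcal A$ has label greater than $k$. This is clear for $k=0$. Let $[i,j]\in\mathcal A$ have level $k\ge1$ and cut points $p,q$. Since arcs do not cross, all neighbours of $p$ and $q$ lie in $[i,j]$.

- The vertices of $[i,j]$ listed before $p$ are $i$ and $j$. As $p$ has the parity of $j$, we get $[i,p]\in\mathcal A$.
- Those listed before $q$ are $i$, $j$ and $p$. As $q$ has the parity of $i$, we get $[p,q]\in\mathcal A$ or $[q,j]\in\mathcal A$.

So $[i,j]$ contains two separate arcs of level $k-1$, and both have label at least $k$. By (a) and (b), the label of $[i,j]$ exceeds $k$.

Finally, $\nu$ must be joined to $1$. The arc $[1,\nu]$ then has label greater than $N$, which is impossible.

*Step 4: $\operatorname{Res}X_{1\nu}\ne0$.* The matrix $(I+J_2X)^{-1}A$ is upper triangular with distinct diagonal entries $a_i$, and it preserves the span of the even coordinate vectors. So it has an eigenvector $\xi$ in that span with eigenvalue $1/z_\nu$ and $\xi_\nu=1$. The vector $\eta=X\xi$ is supported on odd coordinates. The eigenvector equation and (7) give

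$$
z_\nu A\xi=\xi+J_2\eta,\qquad \eta=J_1\xi+A'\eta/z_\nu .
$$

In coordinates, $(z_\nu-z_j)\xi_j=z_j\eta_{j+1}$ for even $j<\nu$, and $(z_\nu-z_i)\eta_i=z_\nu\xi_{i+1}$ for odd $i$. Therefore

$$
X_{1\nu}+\sum_{\substack{j<\nu\\ j\text{ even}}}X_{1j}\xi_j=\eta_1=\frac{z_\nu^{\,d}\,z_2z_4\cdots z_{\nu-2}}{\prod_{i<\nu}(z_\nu-z_i)}.
$$

In the sum, $X_{1j}$ does not involve $z_\nu$, and $\xi_j$ does not involve $z_1$. So the sum has no pole at $z_\nu=z_1$, and the first residue of $X_{1\nu}$ is

$$
\frac{z_1^{\,d}\,z_2z_4\cdots z_{\nu-2}}{\prod_{1<i<\nu}(z_1-z_i)}.
$$

Each of the other $\nu-2$ residues removes one factor of the denominator, changes the sign, and sets one variable equal to $z_1$. Hence $\operatorname{Res}X_{1\nu}=z_1^{\nu-1}\neq0$, contradicting Step 3. ∎

For example, when $N=1$ the entry that no single round can produce is

$$
X_{14}=-\frac{z_1z_2z_4}{(z_4-z_1)(z_2-z_1)(z_4-z_3)}.
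$$

Propositions 1 and 4 show that the best order is exactly $(3^N+1)/2$. Bounded line searches and similar scalar tuning do not raise it.

**Corollary 5.** *Let $\Phi_\beta$ be nonsingular $N$-round schemes with the same instructions, whose vector $\beta$ of real constants ranges over a compact set. Let $d=(3^N+1)/2$. Then there are a problem, possibly of larger dimension, a symmetric $E$ and $\kappa>0$ such that*

$$
\min_\beta\|\Phi_\beta(P^*+\varepsilon E)-\Phi^*\|\ge\kappa\varepsilon^d\quad\text{for all small }\varepsilon>0.
$$

**Proof.** For each $\beta$, Proposition 4 gives a problem and a direction along which the error has a nonzero Taylor coefficient of degree at most $d$. These coefficients are continuous in $\beta$. By compactness there are finitely many problems and directions $E_l$ whose coefficients $T_{lk}(\beta)$ satisfy $\max_{l,\,k\le d}\|T_{lk}(\beta)\|\ge\kappa_0>0$ for every $\beta$.

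Take the direct sum of $d+1$ copies of each problem, with directions $sE_l$ for $s=0,\dots,d$. Schemes commute with direct sums. So the norm of the error is

$$
\max_{l,s}\Big\|\sum_{k\le d}T_{lk}(\beta)(s\varepsilon)^k\Big\|+O(\varepsilon^{d+1}),
$$

uniformly in $\beta$. The Vandermonde matrix $(s^k)$ is invertible, so for $\varepsilon\le1$ the maximum is at least a fixed positive multiple of $\kappa_0\varepsilon^d$. ∎

## 6. Variations

### 6.1 Multiplicative noise

One multiplicative noise channel removes the entire advantage of parallel solves.

**Proposition 6.** *For problems with multiplicative noise, every nonsingular scheme with $N$ rounds is limited to order $2^N$. Newton's method attains this order.*

**Proof.** A Newton step solves $Z-F^\top ZF-C^\top ZC=\mathcal R(P)+C^\top PC$. At $P^*$ this equation is nonsingular by mean-square stability, so $N$ steps have order $2^N$ (see also Damm and Hinrichsen, 2001).

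Suppose that some scheme is not limited to order $2^N$, and apply Lemma 2 with $\nu=2^{N+1}$. Put $(\alpha_i,\gamma_i)=(a_i',c_i')$ for odd $i$, and $(\alpha_i,\gamma_i)=(a_i,c_i)$ for even $i$. Define

$$
\delta_{ij}=1-\alpha_i\alpha_j-\gamma_i\gamma_j .
$$

Let $\tau$ be the set of dyadic arcs $[(s-1)2^k+1,\,s2^k]\subset[1,\nu]$ with $k\geq1$. These $\nu-1$ arcs form a spanning tree on the vertices. By (a), (b) and induction, a dyadic arc covering $2^k$ vertices needs a label at least $k$. So $\tau$ is not $N$-admissible.

*The ring.* Root $\tau$ at vertex $1$. For each other vertex $v$, joined to its parent $w$ by the arc $e$, replace the variable $\alpha_v$ by $t_e=\delta_{vw}$. This is an invertible rational change of variables. Thus $\mathbb K=\mathbb K_0(t)$, where $\mathbb K_0$ is generated by the variables that were not replaced. Let $\mathcal O$ be the local ring of $\mathbb K_0[t]$ at $t=0$, and let a bar denote evaluation at $t=0$.

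Every $\alpha_v$ is a unit, and $\bar\alpha_v\bar\alpha_w=1-\gamma_v\gamma_w$ along the arcs of $\tau$. So $\bar\alpha_i$ is $\alpha_1^{\pm1}$ times a nonzero function of the $\gamma$'s. Hence any one $\bar\alpha_i$ can replace $\alpha_1$ among the independent generators of $\mathbb K_0$. In particular, $\mathbb C(\theta_i)\subset\mathcal O$.

If $i$ and $j$ are not adjacent in $\tau$, then $\bar\alpha_j$ is $\bar\alpha_i^{\pm1}$ times a product of factors $(1-\gamma_v\gamma_w)^{\pm1}$ along the path from $i$ to $j$. This product depends on $\gamma_v$ at an interior vertex of the path. So the eight components of $(\bar\theta_i,\bar\theta_j)$ are algebraically independent, and every nonzero rational function of $(\theta_i,\theta_j)$ is a unit.

If $e=[i,j]\in\tau$, then $\Delta(\theta_i,\theta_j)$ is a rational function of $t_e$ and of the seven components other than $\alpha_j$. These seven stay independent at $t=0$. So $\Delta(\theta_i,\theta_j)$ is a unit times a power of $t_e$.

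By Lemma 3, $X_{1\nu}$ is therefore a sum of terms $h/\prod_{e\in\mathcal A}t_e^{m_e}$ with $h\in\mathcal O$ and $\mathcal A\subsetneq\tau$. In its Laurent expansion at $t=0$, the coefficient of $\prod_{e\in\tau}t_e^{-1}$ is zero.

*The true solution.* For odd $i$ and even $j$, equation (7) reads

$$
\delta_{ij}X_{ij}=(J_1)_{ij}+\alpha_i\alpha_j\sum_{s\ge1}(-1)^s\big(X(J_2X)^s\big)_{ij}.
$$

Expand this recursively. We get one term of $X_{1\nu}$ for each way of repeatedly splitting $\{1,\dots,\nu\}$ into two or more consecutive blocks of even size, until only pairs remain. The term is a signed monomial in the $\alpha$'s, divided by the product of $\delta_{ij}$ over all blocks $\{i,\dots,j\}$ that occur.

A splitting has at most $\nu-1$ blocks, counting the whole set, and it is determined by them. So only the dyadic splitting contains every arc of $\tau$. The $\delta_{ij}$ outside $\tau$ are units. Hence the coefficient of $\prod_{e\in\tau}t_e^{-1}$ is a signed monomial in the $\bar\alpha$'s. It is nonzero, a contradiction. ∎

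### 6.2 Policy evaluations

We return to additive noise. A *policy evaluation* is a solve $\mathtt{DLYAP}(A+BK,S)$, with any previously computed gain $K$ and $n\times n$ matrix $S$. Approximate midpoint policy iteration estimates state-action value matrices for chosen gains and modified penalties. In the infinite-data limit, each estimate amounts to one policy evaluation plus arithmetic. The next result shows that such estimates cannot replace the solves of Algorithm 1, however many are requested at once.

**Proposition 7.** *A nonsingular scheme with $N$ rounds, all of whose solves are policy evaluations, is limited to order $2^N$. Policy iteration attains this order.*

**Proof.** Attainment is the quadratic convergence of Hewer (1971). For the bound, repeat the proof of Proposition 4 with $\nu=2^{N+1}$.

The transpose of a policy evaluation is a policy evaluation with the same gain. In (8), $B$ is strictly upper triangular, so $A+BK$ has diagonal entries $a_i$. For even $p$ and odd $q>p$, the determinant is thus of the form $1-u(\theta_p)y_q$, which is a unit. Hence every resonant arc has an odd left endpoint.

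In Step 2, give an interval $[i,j]$ of level $k$ the length $2^{k+1}-1$. Cut it at $p=i+2^k-1$ and $q=p+1$, and give $[i,p]$ and $[q,j]$ level $k-1$. Then $i,q$ are odd and $p,j$ are even. In Step 3 the arc $[p,q]$ is unavailable, so both $[i,p]$ and $[q,j]$ belong to $\mathcal A$. The rest of the proof is unchanged. ∎

### 6.3 Single-input systems

The problems in Proposition 4 have many inputs. With one input there is no limit on the order after two rounds.

**Proposition 8.** *For every integer $M\ge0$ there is a nonsingular scheme with two rounds whose error is $O(\|P-P^*\|^{2M+4})$ on every problem with $m=1$. It solves two Lyapunov equations of size $n$ and one of size $(M+1)n$.*

**Proof.** Let $r=\|P-P^*\|$. In the first round, take a policy iteration step from $P$ to $P_1$. Put

$$
F=A+B\mathcal K(P_1),\qquad h=\mathcal H_{uu}(P_1),\qquad c=\mathcal K(P)-\mathcal K(P_1)=O(r).
$$

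Completing the square gives $\mathcal R(P_1)=-c^\top hc$.

Define $V:\mathbb R^n\to\ell^2$ by $(Vx)_t=cF^tx$. Let $T$ be the Toeplitz operator $T_{st}=g_{s-t}$ on $\ell^2$, where $g_k=cF^{k-1}B$ for $k\ge1$ and $g_k=0$ otherwise. Both operators have norm $O(r)$. For $v\in\ell^2$, the noiseless total cost of $u_t=\mathcal K(P_1)x_t+v_t$ telescopes to

$$
x_0^\top P_1x_0+h\big(\|v\|^2-\|Vx_0+Tv\|^2\big).
$$

Minimizing over $v$ gives a standard Toeplitz representation of the solution (cf. Guo and Liang, 2021):

$$
P^*=P_1-hV^\top(I-TT^\top)^{-1}V=P_1-\sum_{k=0}^MhV^\top(TT^\top)^kV+O(r^{2M+4}). \tag{12}
$$

The $g_k$ are scalars, so $(T^\top T-TT^\top)_{st}=\sum_{k\ge1}g_{s+k}g_{t+k}$. This is the Toeplitz–Hankel identity of Widom (1976). Equivalently,

$$
TT^\top=T^\top T-hVYV^\top,\qquad Y=\mathtt{DLYAP}(F^\top,Bh^{-1}B^\top).
$$

Apply this identity to a factor $TT^\top$ in an expression $hV^\top wV$, where $w$ is a word in $T$ and $T^\top$. One resulting term has the two letters exchanged. The other is a product of two shorter expressions of the same kind, with $Y$ between them. Use induction on the length of $w$, and then on the number of pairs with $T$ to the left of $T^\top$. It shows that the sum in (12) is a fixed noncommutative polynomial in $Y$ and the matrices

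$$
\Gamma_{ij}=hV^\top(T^\top)^iT^jV,\qquad 0\le i,j\le M.
$$

Let $\mathbf F$ have $M+1$ diagonal blocks $F$ and superdiagonal blocks $Bc$, and let $\mathbf c=[\,c\ \ 0\ \cdots\ 0\,]$. Number the blocks from zero. The cascade $(\mathbf F,\mathbf c)$, started from $x$ in block $j$, has output $T^jVx$. So the $\Gamma_{ij}$ are the blocks of $\mathtt{DLYAP}(\mathbf F,\mathbf c^\top h\,\mathbf c)$.

This solve and the solve for $Y$ form the second round. All three coefficient matrices are Schur stable at $P=P^*$, so the scheme is nonsingular. ∎

## 7. Conclusions and future work

Among nonsingular matrix schemes, the two rounds of a midpoint step can deliver order five on all LQR problems, and no more. In the long run each round can triple the order. This requires solves other than policy evaluations, and it is impossible under multiplicative noise.

These results are local and assume exact arithmetic. They count rounds and make no claim about serial running time. The lower bounds do not cover equations that become singular at the solution, as in Rayleigh quotient iterations, or unbounded data-dependent constants. It also remains open how many states and inputs are needed to force the order $(3^N+1)/2$.

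## References

- P.-A. Absil and P. Van Dooren. Two-sided Grassmann–Rayleigh quotient iteration. *Numerische Mathematik*, 114:549–571, 2010.
- B. D. O. Anderson. Second-order convergent algorithms for the steady-state Riccati equation. *International Journal of Control*, 28:295–306, 1978.
- T. Damm and D. Hinrichsen. Newton's method for a rational matrix equation occurring in stochastic control. *Linear Algebra and its Applications*, 2001.
- J. Esparza, S. Kiefer and M. Luttenberger. Newtonian program analysis. *Journal of the ACM*, 2010.
- N. Ghosh, W. W. Hager and P. Sarmah. The application of eigenpair stability to block diagonalization. *SIAM Journal on Numerical Analysis*, 34:1255–1268, 1997.
- B. Gravell, I. Shames and T. Summers. Approximate midpoint policy iteration for linear quadratic control. arXiv:2011.14212, 2020.
- C.-H. Guo. Monotone convergence of Newton-like methods for M-matrix algebraic Riccati equations. *Numerical Algorithms*, 2013.
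- Z.-C. Guo and X. Liang. The intrinsic Toeplitz structure and its applications in algebraic Riccati equations. arXiv:2111.13003, 2021.
- M. A. Hernández-Verón and N. Romero. Solving symmetric algebraic Riccati equations with high order iterative schemes. *Mediterranean Journal of Mathematics*, 2018.
- G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 1971.
- D. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control*, 1968.
- H. T. Kung and J. F. Traub. Optimal order of one-point and multipoint iteration. *Journal of the ACM*, 1974.
- M. Luttenberger and M. Schlund. An extension of Parikh's theorem beyond idempotence. arXiv:1112.2864, 2011.
- V. Mehrmann and E. Tan. Defect correction methods for the solution of algebraic Riccati equations. *IEEE Transactions on Automatic Control*, 1988.
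- A. M. Ostrowski. On the convergence of the Rayleigh quotient iteration for the computation of the characteristic roots and vectors, III. *Archive for Rational Mechanics and Analysis*, 1959.
- H. Widom. Asymptotic behavior of block Toeplitz matrices and determinants, II. *Advances in Mathematics*, 1976.
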